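# Strong Invariants Survive Adaptive Scheduling

Claude

*Autonomous unpublished manuscript*

### On Computing Strongest Moment Invariants for Unguarded Affine Programs with Nondeterministic and Probabilistic Choice

**Abstract.** We show that the strongest polynomial moment invariant of any given order is computable for unguarded affine programs that combine nondeterministic choice with finite probabilistic choice. The scheduler that resolves the nondeterminism may react to all earlier random outcomes, observed in full or in part. Computability was known for each kind of choice alone. Our main step is a bounded-memory theorem: schedulers with a step counter and doubly exponentially many memory states satisfy the same moment invariants as all deterministic schedulers. We prove that doubly exponential memory can be necessary, and that a basis of the invariants can require doubly exponential degree. We also compute the strongest moment invariant for randomized schedulers. The algorithms extend to polynomial updates whose moment equations close in finite dimension.

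## 1 Introduction

The strongest polynomial invariant of a program is a finite set of equations that generates all polynomial equations holding along its executions. Hrushovski, Ouaknine, Pouly and Worrell [8] computed it for affine programs with *nondeterministic* choice. Müllner, Moosbrugger and Kovács [16] carried the notion over to *probabilistic* choice by replacing variables with their moments, and showed that the resulting ideal is again computable for affine loops. They set schedulers aside, and posed their probabilistic problem for loops without nondeterminism. Yet the two kinds of choice occur together whenever a randomized program has an unknown environment or an abstracted guard. In this paper, we ask whether strongest invariants remain computable when the two meet.

```
(a)  x, y ← 0, 0                        (b)  x ← 1 [1/2] −1
     while ⋆ do                              while ⋆ do
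        either  x ← x+1 [1/2] x−1               either  x ← 2x
        or      y ← y+1 [1/2] y−1               or      x ← 3x
```

*Figure 1. Two affine loops with nondeterministic and probabilistic choice.*

**Problem setting.** The invariants depend on what the scheduler knows. Suppose that, in Figure 1a, it fixes its choices in advance. Then $x$ is a random walk with a fixed number of steps, so
$$\mathbb E[x^4]=3\,\mathbb E[x^2]^2-2\,\mathbb E[x^2].$$
Now let the scheduler move $x$ once, and move it again only if $x=1$. After two iterations $\mathbb E[x^2]=3/2$ and $\mathbb E[x^4]=9/2$, and the equation fails. Invariants derived for fixed choices are thus unsound for an *adaptive* scheduler.

Adaptivity still leaves nonlinear invariants. In Figure 1b, every deterministic scheduler satisfies
$$\mathbb E[x^3]-3\,\mathbb E[x]\,\mathbb E[x^2]+2\,\mathbb E[x]^3=0. \tag{1}$$
We want to find all such equations.

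> **The Sched-SPInv Problem:** Given an unguarded program with nondeterministic and probabilistic choice, and an order $\ell$, compute a basis for the polynomial relations among its moments of order at most $\ell$ that hold at every step under every deterministic scheduler.

**From words to trees.** If the choices are fixed in advance, the moments of an affine program evolve by linear maps, and [8] applies. Under an adaptive scheduler, the current moments do not determine the next ones. The scheduler labels a tree of exponentially many histories, and each moment is a sum over that tree. Moreover, all branches must have the same length, so they cannot be pumped independently. We show that every such sum nevertheless lies in the Zariski closure of the sums produced with bounded memory.

**Our contributions.** Let $r$ be the number of observations available to the scheduler, and $d$ the dimension of the linear system that governs the moments. Items 1 and 2 hold for unguarded affine programs, and more generally whenever $d$ is finite (Definition 2.2).

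1. In Section 3, we prove that schedulers with $r^{2^{O(d^2)}}$ memory states and a step counter determine the strongest moment invariant (Theorem 3.8).
2. In Section 4, we solve Sched-SPInv for these programs (Theorem 4.3), and also its variant for randomized schedulers (Theorem 4.5). In particular, the Zariski closure of the state distributions reachable in a finite partially observable Markov decision process is computable (Corollary 4.4).
3. In Section 5, we construct affine programs for which the required memory and the degree of every basis are $2^{2^{\Omega(d)}}$ (Theorem 5.1).

## 2 Preliminaries

### 2.1 Program Models

A *program* over variables $\vec x=(x_1,\dots,x_k)$ has finite nonempty sets $Q$ of locations, $A$ of actions and $O$ of observations. It starts in a configuration $(q_0,\vec x_0)\in Q\times\mathbb Q^k$. For each location $q$ and action $a$, it has a finite list of transitions $(pr,f,o,q')$. Here $f\in\mathbb Q[\vec x]^k$, $o\in O$, $q'\in Q$, and the probabilities $pr$ are positive rationals that sum to $1$. There are no guards. The program is *affine* if every $f$ is affine.

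A *scheduler* is a function $\sigma:O^*\to A$. After observing the history $h$, it picks the action $\sigma(h)$. A transition is then drawn from the corresponding list, the configuration $(q,\vec x)$ becomes $(q',f(\vec x))$, and $o$ is appended to $h$. If the transitions in each list carry distinct observations, the scheduler can reconstruct the whole run, and we call the program *fully observable*. Repeated observations model hidden outcomes.

A scheduler has *memory $K$* if, for every $n$, there are at most $K$ distinct functions $h'\mapsto\sigma(hh')$ with $h\in O^n$. Equivalently, it is a $K$-state machine whose rules may depend on the step number. Schedulers with memory $1$ ignore their observations and are called *oblivious*. A *randomized scheduler* maps each sequence of past actions and observations to a distribution on $A$. Unless stated otherwise, schedulers are deterministic.

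### 2.2 Moments & Strongest Invariants

For a monomial $M$ in the program variables, $\mathbb E^\sigma[M_n]$ is its expected value after $n$ steps under $\sigma$. Let $\mathbb E^{\le\ell}$ consist of one formal variable $\mathbb E[M]$ for each monomial of degree between $1$ and $\ell$. The following definition extends that of [16].

**Definition 2.1 (Moment Invariant Ideal).** The ideal $\mathbb I^{\le\ell}$ consists of all $p\in\overline{\mathbb Q}[\mathbb E^{\le \ell}]$ that vanish at $(\mathbb E^\sigma[M_n])_M$ for all $n\ge0$ and all schedulers $\sigma$. We write $\mathbb I^{\le\ell}_K$ when $\sigma$ ranges over schedulers with memory $K$, and $\mathbb I^{\le\ell}_{\rm rand}$ when it ranges over randomized schedulers.

Clearly $\mathbb I^{\le\ell}_{\rm rand}\subseteq\mathbb I^{\le\ell}\subseteq\mathbb I^{\le\ell}_K$. For a function $\varphi(q,\vec x)$ that is polynomial at each location, put
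$$(T_{a,o}\varphi)(q,\vec x)=\sum pr\cdot\varphi(q',f(\vec x)),$$
summing over the transitions for $q$ and $a$ that carry the observation $o$.

**Definition 2.2 (Closed Programs).** Let $W$ be the smallest $\mathbb Q$-vector space that contains the monomials of degree between $1$ and $\ell$ and is stable under all $T_{a,o}$. The program is *$\ell$-closed* if $d=\dim W$ is finite.

In that case, a basis of $W$ is found by applying the operators until the span stops growing. Affine programs are $\ell$-closed for every $\ell$, with $d\le|Q|\binom{k+\ell}{\ell}$. A polynomial program is also $\ell$-closed for every $\ell$ if its variables have positive integer weights such that each update of $x_i$ has weighted degree at most the weight of $x_i$.

**Plans.** Let $B_{a,o}\in\mathbb Q^{d\times d}$ be the matrix of $T_{a,o}$ in a basis $\Phi$ of $W$, written as a row, so that $T_{a,o}\Phi=\Phi B_{a,o}$. We describe the first $n$ decisions of a scheduler by a policy tree [10], which we call a *plan* of height $n$.

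The only plan of height $0$ is a leaf, and its *value* is the identity matrix. A plan of height $n+1$ is a term $t=a(t_o)_{o\in O}$, where $a\in A$ and all $t_o$ are plans of height $n$. Its value is
$$\operatorname{val}(t)=\sum_{o\in O}B_{a,o}\operatorname{val}(t_o). \tag{2}$$
Conditioning on the first transition shows, by induction, that the expectation of $\Phi$ after executing $t$ is $\Phi(q_0,\vec x_0)\operatorname{val}(t)$. The moment vector is therefore $\mu(\operatorname{val}(t))$, for a fixed computable linear map $\mu$.

The *width* of a plan is the largest number of distinct subplans of any one height. The plans of width at most $K$ are exactly the initial parts of schedulers with memory $K$.

We use Gröbner bases and elimination [5], together with the following result.

**Theorem 2.3 (Hrushovski, Ouaknine, Pouly and Worrell [8]).** Given a rational vector and finitely many rational affine maps, one can compute a basis for the ideal of all polynomials that vanish on every vector reachable by applying the maps.

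### 2.3 Recurrence Equations

An *exponential polynomial* is a function $e(j)=\sum_i p_i(j)\lambda_i^j$ on $\mathbb Z$, with $p_i\in\overline{\mathbb Q}[j]$ and nonzero $\lambda_i\in\overline{\mathbb Q}$. It satisfies a linear recurrence that can be run backwards, so it is determined by its values at large $j$.

If a sequence $y(j)$ agrees with $e(j)$ for all large $j$, we call $e(0)$ the *return value* of $y$. It may differ from $y(0)$. Return values of matrix sequences are taken entrywise. We use three facts.

- **(R1)** Return values respect constants, sums and products. Hence a polynomial that vanishes at $y(j)$ for all large $j$ vanishes at the return value of $y$.
- **(R2)** For an integer $c\ge1$, the sequences $y(j)$ and $y(cj)$ have the same return value.
- **(R3)** For a $d\times d$ matrix $U$, the return value of $U^j$ is the projection $\Pi_U$ onto $\operatorname{im}U^d$ along $\ker U^d$.

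The last fact follows from the Jordan normal form. In particular, $\Pi_{U^c}=\Pi_U$ for $c\ge1$, and $\Pi_U=I$ if $U$ is invertible. For $m\ge d$ we have $\Pi_UU^m=U^m\Pi_U=U^m$.

## 3 Bounded Memory Suffices for Strongest Invariants

In this section, the $B_{a,o}$ are arbitrary rational $d\times d$ matrices with $d\geq 1$. We set
$$r=|O|,\qquad N=2^{(d+1)^2},\qquad H=N+d.$$

**Our construction.** We compare a given plan with one that always plays a default action. If few branches make a difference, the plan can be replaced by one of small width. Otherwise, some path has many side branches that make a difference, and a piece of that path can be repeated. Using one side branch in $c$ of the repetitions multiplies its effect on the return value by $c$. The copies share their memory, so the width does not grow with $c$. A whole line of values then lies in the closure, and we may continue modulo its direction. This can happen at most $d^2$ times.

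**Example 3.1.** A program waits in a location and leaves it with probability $1/2$ at each step. In the step after it leaves, the scheduler may set $x$ from $0$ to $1$, and the program enters a sink. A variable $y$ counts all steps.

Fix $i<n$ and $c$. Let the scheduler set $x$ exactly when the program leaves at one of the steps $i+j,\,i+2j,\dots,i+cj$. After $n+(c+1)j$ steps,
$$\mathbb E[x]=2^{-i}(2^{-j}+\dots+2^{-cj}),\qquad \mathbb E[y]=n+(c+1)j.$$
The return value is $(c\,2^{-i},\,n)$. Every invariant vanishes at this point, for every $c$, although no scheduler achieves $\mathbb E[x]>1$.

**Notation.** The nodes of a plan $t$ of height $n$ are the histories $h\in O^{\le n}$. The node $h$ has height $\operatorname{ht}(h)=n-|h|$ and subplan $t_h$. If its height is positive, it is an *inner* node and carries an action $a_h$. Every node counts as its own ancestor and descendant.

A *word* is a sequence of letters $(a,o)\in A\times O$. We write $B_w$ for the product of the matrices along a word $w$, and $\Pi_w$ for $\Pi_{B_w}$. The *path word* of $h$ is the word read from the root to $h$, and $B_h$ is its matrix.

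Fix a default action $*$. Put $C_a=\sum_oB_{a,o}$ and $C=C_*$. The *default plan* $\delta_m$ of height $m$ plays $*$ everywhere, and has value $C^m$. The *spread* of a plan is the largest number of distinct non-default subplans of any one height. The width exceeds the spread by at most $1$.

For a word $w$ and a plan $s$, let $w[s]$ be the plan that follows $w$, continues with $s$, and has default plans on all side branches. By (2), there is a matrix $G_w$, depending only on $w$, such that
$$\operatorname{val}(w[s])=B_w\operatorname{val}(s)+G_wC^{\operatorname{ht}(s)}. \tag{3}$$
A *thread* is a plan of the form $w[\delta_0]$. Threads have spread at most $1$.

**Correctness of the construction.** We first express the value of a plan as a sum over its nodes. Define the *gain* of an inner node $h$ as
$$g(h)=B_h\,(C_{a_h}-C)\,C^{\operatorname{ht}(h)-1}.$$
For a prefix-closed set $S$ of inner nodes, let $t|S$ be the plan that plays $a_h$ at each $h\in S$ and $*$ elsewhere.

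**Lemma 3.2 (Gains).** If $t$ has height $n$, then $\operatorname{val}(t|S)=C^n+\sum_{h\in S}g(h)$. The spread of $t|S$ is at most the number of maximal elements of $S$.

*Proof.* Start from $\delta_n$ and add the nodes of $S$ one at a time, parents first. Adding a node $h$ of height $m$ changes the value of its subplan from $C^m$ to $C_{a_h}C^{m-1}$. This changes the total value by $g(h)$. For the second claim, nodes outside $S$ carry default subplans, and distinct nodes of $S$ of equal height lead to distinct maximal elements. ∎

We say that a nonempty word $w$ is *neutral* for a word $u$ if $B_u\Pi_w=B_u$. In that case, $w$ is also neutral for every word that ends in $u$. The next lemma is a variant of the factorization theorem of Jacob and Reutenauer [9, 18], and its proof follows the rank argument used in [2, 8].

**Lemma 3.3 (Neutral Words).** Let $u_1,\dots,u_N$ be nonempty words. For some $i$ with $1\le i<N$, there is a word that begins with $u_{i+1}$ and is neutral for $u_1\cdots u_i$.

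*Proof.* Let $R=2^{d+1}$, so that $N=R^{d+1}$. Cut the list into $R$ blocks with equally many words. If the matrix of some block has larger rank than the matrix of the whole list, pass to that block and repeat. The rank can increase at most $d$ times. We therefore obtain consecutive nonempty blocks $v_1,\dots,v_R$ whose matrices all have the same rank $\rho$ as their product.

If $\rho=0$, then $v_2$ is neutral for $v_1$, and we are done. Otherwise write $B_{v_i}=X_iY_i$, with $X_i$ of size $d\times\rho$ and $Y_i$ of size $\rho\times d$. The product of all $B_{v_i}$ has rank $\rho$, so every $Y_iX_{i+1}$ is invertible.

Let $\xi_i\ne0$ be the vector of maximal minors of $X_i$. There are $2^d>\binom d\rho$ odd indices. Hence, for some even $l$, the vector $\xi_{l+1}$ is a linear combination of $\xi_1,\xi_3,\dots,\xi_{l-1}$. By the Cauchy–Binet formula, $\det(Y_lX_i)$ is a linear function of $\xi_i$. It is nonzero for $i=l+1$, and thus also for some $i<l$.

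For this $i$, put $w=v_{i+1}\cdots v_lv_i$. Then $Y_iB_w=JY_i$, where
$$J=(Y_iX_{i+1})\cdots(Y_{l-1}X_l)(Y_lX_i)$$
is invertible. Taking return values in $Y_iB_w^j=J^jY_i$ gives $Y_i\Pi_w=Y_i$. So $w$ is neutral for $v_i$, and hence for the prefix of the list that ends with $v_i$. It begins with the next word of the list. ∎

**Definition 3.4 (Approximable Matrices).** A matrix $Y$ is *$(m,K)$-approximable* if there are an integer $L\ge1$ and plans $s_j$ of height $m+jL$, for $j\ge1$, such that $s_j$ has spread at most $K$ for all large $j$, and $\operatorname{val}(s_j)$ has return value $Y$.

By (R2), we may replace $L$ by any positive multiple. The following properties are immediate.

- **(A1)** For $m\ge d$, the matrix $C^m$ is $(m,0)$-approximable, by (R3).
- **(A2)** If $Y_o$ is $(m,K_o)$-approximable for each $o\in O$, then $\sum_oB_{a,o}Y_o$ is $(m+1,\max(1,\sum_oK_o))$-approximable. To see this, pass to a common $L$ and apply (2).
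- **(A3)** A polynomial that vanishes on the values of all plans of width at most $K+1$ vanishes at every $(m,K)$-approximable matrix, by (R1).

**Lemma 3.5 (Insertion).** Let $m\ge d$ and $L\ge0$, and let $w$ be a nonempty word. Suppose that $s_j$ has height $m+jL$ and that $\operatorname{val}(s_j)$ has return value $Y$. Then $\operatorname{val}(w^j[s_j])$ has a return value $Y'$, and $\Pi_wY'=\Pi_wY$.

*Proof.* Let
$$P=\begin{pmatrix}B_w&G_w\\0&C^{|w|}\end{pmatrix},\qquad\text{so that}\qquad \Pi_P=\begin{pmatrix}\Pi_w&F\\0&\Pi_C\end{pmatrix}$$
for some $F$. Let $F_j$ be the upper right block of $P^j$. Iterating (3) gives
$$\operatorname{val}(w^j[s_j])=B_w^j\operatorname{val}(s_j)+F_jC^{m+jL}.$$
Since $m\ge d$, the return value of $C^{m+jL}$ is $C^m=\Pi_CC^m$. Hence $Y'=\Pi_wY+F\Pi_CC^m$.

As $\Pi_P$ is idempotent, $F=\Pi_wF+F\Pi_C$. Multiplying on the left by $\Pi_w$ yields $\Pi_wF\Pi_C=0$, and the claim follows. ∎

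Repeating a word on one branch forces us to lengthen all other branches by the same amount. The next lemma makes this possible without changing the return value.

**Lemma 3.6 (Lengthening).** The value of every plan $s$ of height $H$ is $(H,r^H)$-approximable.

*Proof.* Call a node a *cut node* if its path word has a neutral word and no proper ancestor has this property. Apply Lemma 3.3 to the first $N$ letters of a path from the root to a leaf. It shows that every such path contains a cut node, at a height greater than $d$.

Let $h$ be a cut node of height $m$, with neutral word $w$. The plans $w^j[s_h]$ have spread at most $r^m$. Lemma 3.5 with $L=0$ gives an $(m,r^m)$-approximable matrix $Y_h$ with $\Pi_wY_h=\Pi_w\operatorname{val}(s_h)$. By neutrality, $B_hY_h=B_h\operatorname{val}(s_h)$.

Now apply (A2) at all proper ancestors of the cut nodes. At the root we obtain the $(H,r^H)$-approximable matrix
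$$\sum_hB_hY_h=\sum_hB_h\operatorname{val}(s_h)=\operatorname{val}(s),$$
where $h$ ranges over the cut nodes. ∎

We now generalize Example 3.1. The essential point is that the cost in spread does not depend on $c$.

**Lemma 3.7 (Amplification).** Let $m>H$, let $w$ begin with the letter $(a,o)$, and let $o'\ne o$. For a thread $\theta$ of height $m-1$, put
$$\Delta=B_{a,o'}\bigl(\operatorname{val}(\theta)-C^{m-1}\bigr).$$
If $Y$ is $(m,K)$-approximable and $c\in\mathbb N$, then there is an $(m,K+3)$-approximable $Y'$ with $\Pi_wY'=\Pi_w(Y+c\Delta)$.

*Proof.* We first lengthen the thread. By Lemma 3.3, we can write $\theta=\tau[\theta']$, where $|\tau|<N$, some word $z$ is neutral for $\tau$, and $\theta'$ is a thread of height greater than $d$. Put $\theta_i=\tau[z^i[\theta']]$. By Lemma 3.5, neutrality and (3), the sequence $\operatorname{val}(\theta_i)$ has return value $\operatorname{val}(\theta)$. Therefore
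$$\Delta_i=B_{a,o'}\bigl(\operatorname{val}(\theta_i)-C^{m-1+i|z|}\bigr)$$
has return value $\Delta$.

Let the plans $s_j$, of height $m+jL$, approximate $Y$. Replacing $L$ by a multiple and $w$ by a power, we may assume that $|z|$ divides $L$ and $|w|$. Consider
$$s'_j=w^{(c+1)j}[s_j].$$
For $l=1,\dots,c$, let $h_l$ be the node on the inserted path at which the last $lj$ copies of $w$ begin. Its action is $a$. Its $o'$-child carries the default plan of height $m-1+i_lj|z|$, where $i_l=(L+l|w|)/|z|$.

Replace this default plan by $\theta_{i_lj}$, which has the same height. Doing so for all $l$ gives a plan $s''_j$ of height $m+j(L+(c+1)|w|)$, with
$$\operatorname{val}(s''_j)=\operatorname{val}(s'_j)+\sum_{l=1}^cB_w^{(c+1-l)j}\Delta_{i_lj}.$$
Each of the $c$ summands has return value $\Pi_w\Delta$. Lemma 3.5, applied to $w^{c+1}$, then shows that the return value $Y'$ of $\operatorname{val}(s''_j)$ satisfies $\Pi_wY'=\Pi_w(Y+c\Delta)$.

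It remains to count the distinct non-default subplans of $s''_j$ at a given height, for large $j$.

- The inserted path and $s_j$ contribute at most $\max(1,K)$.
- The lower parts $z^{i_lj}[\theta']$ of the $c$ threads are all subplans of the tallest one. Together they contribute at most $1$.
- The upper part $\tau$ of the $l$th thread lies within $N$ levels below $h_l$, and the nodes $h_l$ are at least $j$ levels apart. For $j\ge N$, these parts together contribute at most $1$.

The spread is thus at most $K+3$. ∎

**Theorem 3.8 (Bounded Memory).** Let $K=r^{3N}$, where $N=2^{(d+1)^2}$. A polynomial that vanishes on the values of all plans of width at most $K$ vanishes on the values of all plans. Consequently, every $\ell$-closed program satisfies $\mathbb I^{\le\ell}=\mathbb I^{\le\ell}_K$.

*Proof.* Let $p$ be such a polynomial, and let $t$ be a plan of height $n$. If $r=1$ or $n\le H$, then $t$ has width at most $K$. Assume therefore that $r\ge2$ and $n>H$.

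*Step 1: Finding a new direction.* For a subspace $V\subseteq\mathbb Q^{d\times d}$, let $S_V$ be the set of nodes that have an inner descendant whose gain lies outside $V$. This set is prefix-closed. A *fork* is a node of height greater than $H$ with at least two children in $S_V$.

Suppose that some path contains $N+1$ forks. Apply Lemma 3.3 to the $N$ words between consecutive forks. We obtain a fork $h$ and a word $w$ that begins with a letter $(a_h,o)$ and satisfies $B_h\Pi_w=B_h$.

Since $h$ is a fork, $ho'\in S_V$ for some $o'\ne o$. Let $h'$ be a closest descendant of $ho'$ with $g(h')\notin V$. Let $\theta$ be the thread that agrees with $t$ on the path from $ho'$ to $h'$, inclusive, and plays $*$ elsewhere. Put
$$\Delta=B_{a_h,o'}\bigl(\operatorname{val}(\theta)-C^{\operatorname{ht}(h)-1}\bigr).$$
By Lemma 3.2, $B_h\Delta$ is the sum of the gains along that path. All of them except the last lie in $V$, so $B_h\Delta\notin V$.

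*Step 2: Pruning.* Start with $V=0$, and add $B_h\Delta$ to $V$ for as long as Step 1 applies. This yields triples $(h_i,w_i,\Delta_i)$ for $i=1,\dots,e$, where $e\le d^2$. The final space $V$ is spanned by the matrices $v_i=B_{h_i}\Delta_i$, and every path contains at most $N$ forks for this $V$.

Let $S$ consist of $S_V$ and all ancestors of the $h_i$. All gains outside $S$ lie in $V$. By Lemma 3.2,
$$\operatorname{val}(t)\in\operatorname{val}(t|S)+V.$$
It now suffices to show that $p$ vanishes at
$$\operatorname{val}(t|S)+c_1v_1+\dots+c_ev_e \tag{4}$$
for all $c_1,\dots,c_e\in\mathbb N$. Indeed, the value of $p$ at (4) is a polynomial in the $c_i$, which then vanishes identically.

*Step 3: Approximating (4).* Fix the $c_i$. Let $S^+$ be the set of nodes in $S$ of height at least $H$. For a node $h$, let $\lambda_h$ count the maximal elements of $S^+$ that descend from $h$. Let $E_h$ be the set of indices $i$ such that $h_i$ descends from $h$.

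Consider the nodes $h$ of height at least $H$ whose proper ancestors all lie in $S$. For these nodes, $B_h$ is the same in $t$ and $t|S$. We show by induction on the height that there is an $(\operatorname{ht}(h),\,r^H\lambda_h+3|E_h|)$-approximable matrix $Y_h$ with
$$B_hY_h=B_h\operatorname{val}\bigl((t|S)_h\bigr)+\sum_{i\in E_h}c_iv_i. \tag{5}$$

- If $h\notin S$, then $(t|S)_h$ is a default plan and $E_h$ is empty. Use (A1).
- If $h\in S$ has height $H$, then $\lambda_h=1$ and $E_h$ is empty. Use Lemma 3.6.
- If $h\in S$ has greater height, apply (A2) to $Y=\sum_oB_{a_h,o}Y_{ho}$. This matrix satisfies (5), except for the terms with $h_i=h$. For each such $i$ in turn, apply Lemma 3.7 with $w_i$, $\Delta_i$ and $c_i$. Since $B_h\Pi_{w_i}=B_h$, this adds $c_iv_i$ to $B_hY$, and it adds $3$ to the bound on the spread. The stated bound follows because $\lambda_h\ge\max(1,\sum_o\lambda_{ho})$.

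At the root, $B_h=I$. So (5) shows that (4) is approximable.

*Step 4: Counting.* The nodes of $S_V$ of height at least $H$ form a tree with at most $N$ branching nodes on each path. This tree has at most $r^N$ leaves. Hence $S^+$ has at most $r^N+d^2$ maximal elements. The approximating plans eventually have width at most
$$r^H(r^N+d^2)+3d^2+1\;\le\;3r^{2N+d}\;\le\;r^{3N}.$$
By (A3), $p$ vanishes at (4), and thus at $\operatorname{val}(t)$. The claim about ideals follows by composing polynomials with $\mu$. ∎

*Remark.* The proof depends on the additive form of (2). Suppose that the sum were replaced by a map that is affine in each argument separately, with any rational vector at the leaves. A single action could then generate the orbit of any polynomial map, because all subplans of equal height coincide. Computing the closure would include the problem SPInv, which is Skolem-hard [16].

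## 4 Computing the Strongest Moment Invariant

We now turn Theorem 3.8 into an algorithm. Throughout this section, programs are $\ell$-closed.

### 4.1 Deterministic Schedulers

**Our reduction to affine programs.** For $K\ge1$, let $\mathcal R_K$ be the nondeterministic affine loop with matrix registers $Y_1,\dots,Y_K$, all initialized to $I$. In each iteration, it chooses actions $a_1,\dots,a_K$ and maps $\pi_1,\dots,\pi_K:O\to\{1,\dots,K\}$. It then simultaneously assigns
$$Y_i\gets\sum_{o\in O}B_{a_i,o}\,Y_{\pi_i(o)}\qquad(1\le i\le K).$$
This loop builds plans from the leaves upwards, so it runs against the time of the original program.

**Lemma 4.1 (Fixed Memory).** A basis of $\mathbb I_K^{\le\ell}$ is computable from the program, $\ell$ and $K$.

*Proof.* After $n$ iterations, each register holds the value of a plan of height $n$. Its subplans of height $m$ are among the $K$ plans built after $m$ iterations, so its width is at most $K$. Conversely, a plan of width at most $K$ can be built by storing its distinct subplans one height at a time.

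Thus $Y_1$ ranges exactly over the values of plans of width at most $K$. Compute the invariant ideal of $\mathcal R_K$ by Theorem 2.3. Then adjoin the equations that identify the moments with $\mu(Y_1)$, and eliminate the registers. ∎

Lemma 4.1 with $K=r^{3N}$ already solves Sched-SPInv for closed programs. The following lemma can certify that a smaller $K$ is enough.

**Lemma 4.2 (Bounded Degree).** The ideals $\mathbb I^{\le\ell}$ and $\mathbb I^{\le\ell}_{D+1}$ contain the same polynomials of degree at most $D$.

*Proof.* Let $p$ have degree at most $D$ and vanish on the values of all plans of width at most $D+1$. Fix a plan $t$. By Lemma 3.2, $p(\operatorname{val}(t|S))$ is a polynomial of degree at most $D$ in the indicators $[h\in S]$.

For prefix-closed $S$, a product of such indicators equals $[R\subseteq S]$, where $R$ is the set of ancestors of the nodes involved. Hence
$$p(\operatorname{val}(t|S))=\sum_R\alpha_R\,[R\subseteq S],$$
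where $R$ ranges over prefix-closed sets with at most $D$ maximal elements.

If some coefficient is nonzero, choose $R$ minimal under inclusion with $\alpha_R\ne0$. Then $p(\operatorname{val}(t|R))=\alpha_R\ne0$, although $t|R$ has width at most $D+1$. So all coefficients vanish, and $p(\operatorname{val}(t))=0$. ∎

> **Algorithm 1: Computing moment invariant ideals under adaptive scheduling**
>
> **Input:** An order $\ell$ and an $\ell$-closed program.
>
> **Output:** A basis of $\mathbb I^{\le\ell}$.
>
> 1. Compute $W$, the matrices $B_{a,o}$ and the map $\mu$. Fix a monomial order, and set $K\gets1$.
> 2. Compute the reduced Gröbner basis $G$ of $\mathbb I_K^{\le\ell}$ using Lemma 4.1.
> 3. If every element of $G$ has degree less than $K$, return $G$. Otherwise increment $K$ and go to line 2.

**Theorem 4.3 (Computability of Sched-SPInv).** For every $\ell$-closed program, and in particular for every unguarded affine program, Algorithm 1 terminates and returns a basis of $\mathbb I^{\le\ell}$.

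*Proof.* If the algorithm returns $G$, then $G\subseteq\mathbb I^{\le\ell}$ by Lemma 4.2. Since $G$ generates $\mathbb I^{\le\ell}_K\supseteq\mathbb I^{\le\ell}$, it is a basis of $\mathbb I^{\le\ell}$.

By Theorem 3.8, $G$ no longer changes once $K\ge r^{3N}$. The test in line 3 therefore eventually succeeds. ∎

**Corollary 4.4.** Given a finite partially observable Markov decision process (POMDP) with rational probabilities and an initial state, one can compute the Zariski closure of the state distributions that occur at some step under some deterministic history-dependent strategy.

*Proof.* Use one location and one variable per state. Initialize the variables to the indicator vector of the initial state, and let each transition assign the indicator vector of its target. The first moments of this affine program are the state probabilities. ∎

### 4.2 Randomized Schedulers

Randomization makes the set of moment vectors at each step convex, which allows a shorter argument.

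**Theorem 4.5 (Randomized Schedulers).** For every $\ell$-closed program, a basis of $\mathbb I^{\le\ell}_{\rm rand}$ is computable.

*Proof.* Let $X_n$ be the set of values of plans of height $n$. For a set $X$ of matrices, put
$$\operatorname{step}(X)=\Bigl\{\sum_oB_{a,o}Y_o:\ a\in A,\ Y_o\in X\Bigr\},$$
so that $X_{n+1}=\operatorname{step}(X_n)$. A randomized scheduler draws its first action, and then continues separately for each action and observation. By induction, the matrices it can achieve after $n$ steps form the convex hull of $X_n$. A polynomial vanishes on this convex hull exactly when it vanishes on the affine hull of $X_n$.

Let $K=d^2+1$. We claim that $\mathcal R_K$ has a run whose registers span the affine hull of $X_n$ after $n$ iterations, for every $n$. This holds for $n=0$. If $X\subseteq X_n$ has the same affine hull as $X_n$, then $\operatorname{step}(X)$ has the same affine hull as $X_{n+1}$, by linearity. At most $K$ of its elements suffice to span that hull, and $\mathcal R_K$ can produce them in one iteration. This proves the claim.

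On every run, the registers lie in $X_n$ after $n$ iterations. Hence $\mathbb I^{\le\ell}_{\rm rand}$ is the vanishing ideal of the points $\mu(\sum_i\lambda_iY_i)$, where $(Y_1,\dots,Y_K)$ is reachable in $\mathcal R_K$ and $\sum_i\lambda_i=1$. Theorem 2.3 and elimination yield a basis. ∎

**Example 4.6.** Oblivious, adaptive and randomized schedulers give three different ideals of order $3$ for Figure 1b. After $n\ge1$ steps under a deterministic scheduler, $x$ takes two values $u>0>v$, each with probability $1/2$. Both $u$ and $-v$ have the form $2^i3^{n-1-i}$.

- Oblivious schedulers force $v=-u$. Thus $\mathbb I_1^{\le3}=\langle\mathbb E[x],\mathbb E[x^3]\rangle$.
- Adaptive schedulers choose $u$ and $v$ independently, so the pairs $(u,v)$ are Zariski dense in the plane. The same holds for the pairs $(\mathbb E[x],\mathbb E[x^2])$. The third central moment is zero, which is (1). Thus $\mathbb I^{\le3}$ is generated by the cubic in (1).
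- For fixed $v$, four distinct values of $u$ give affinely independent moment vectors. Thus $\mathbb I^{\le3}_{\rm rand}=\{0\}$.

## 5 Necessity of Doubly Exponential Memory

We now show that the bound of Theorem 3.8 cannot be made singly exponential. The idea is to run two branches side by side. One carries a binary counter that singles out an exponentially late step. The other asks the scheduler to compare two random numbers, whose length is proportional to the elapsed time.

**Our construction.** Fix $\nu\ge3$. The program $\mathcal P_\nu$ has actions $1,\dots,\nu$, and variables $x,y,z$ and $b_{i,0},b_{i,1}$ for $1\le i\le\nu$. All variables start at $0$. Each transition is observed by its position in its list. The program starts in *init* and has four locations.

- In *init*, with probability $1/2$, set all $b_{i,0}$ to $1$ and move to *count*. Otherwise move to *left*.
- In *count*, action $i$ assigns $(b_{l,0},b_{l,1})\gets(b_{l,1},0)$ for all $l<i$, and $(b_{i,0},b_{i,1})\gets(0,b_{i,0})$. The location stays the same.
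- In *left*, draw a fair bit $\beta$ and assign $x\gets2x+\beta$. Independently, stay or move to *right*, each with probability $1/2$.
- In *right*, assign $z\gets x-y$ if the action is $1$, and $z\gets y-x$ otherwise. Then draw a fair bit $\beta$ and assign $y\gets2y+\beta$. The location stays the same.

This program is affine and fully observable. It has $r=4$, and $d\le8\nu+16$ for $\ell=1$.

**Theorem 5.1 (Lower Bounds).** Let $m=2^{\nu-1}-1$. For the program $\mathcal P_\nu$:

1. $\mathbb I_K^{\le1}\ne\mathbb I^{\le1}$ whenever $K<2^{m-1}$.
2. Every basis of $\mathbb I^{\le1}$ contains a polynomial of degree greater than $2^m$.

*Proof.* Read the pair $(b_{i,0},b_{i,1})$ as the bit $0$ if it is $(1,0)$, as the bit $1$ if it is $(0,1)$, and as *broken* if it is $(0,0)$. In *count*, broken pairs stay broken. If no pair is broken, action $i$ either increments the binary counter correctly or breaks a pair.

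Only one history of each positive length is in *count*. Consequently,
$$\chi=\prod_{i=1}^\nu\mathbb E[b_{i,1}]$$
is nonzero exactly when the step number is $n=2^\nu=2m+2$ and the scheduler has counted correctly. In that situation, all first moments except $\mathbb E[z]$ have fixed values. These values define a line $\Lambda$. Let $F$ be the finite set of values that $\mathbb E[z]$ takes in that situation.

The expectation $\mathbb E[z_n]$ is the sum of the terms $\pm\Pr(h)(x-y)$ over the histories $h$ of length $n-1$ that end in *right*. The scheduler chooses each sign freely, and has no influence on $\Pr(h)$, $x$ or $y$. It attains $z^*=\max F$ only by comparing $x$ and $y$ correctly on every such history with $x\ne y$.

Consider the histories that enter *left*, make $m$ steps from there, and then make $m$ steps from *right*. They have length $n-1$, and they realize all pairs $(x,y)\in\{0,\dots,2^m-1\}^2$.

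*(1)* Take two of their prefixes of length $m+1$, with even values $x<x'$. The continuation that produces $y=x+1$ requires different final actions after these prefixes. A scheduler that attains $z^*$ thus needs memory at least $2^{m-1}$. For $K<2^{m-1}$, the polynomial
$$\chi\cdot\prod_{\zeta\in F\setminus\{z^*\}}(\mathbb E[z]-\zeta)$$
therefore lies in $\mathbb I^{\le1}_K$ but not in $\mathbb I^{\le1}$.

*(2)* Start from the optimal decisions and reverse them one at a time, on the histories with $x\ne y$. Each reversal lowers $\mathbb E[z_n]$, so $|F|>2^m$. The invariant $\chi\cdot\prod_{\zeta\in F}(\mathbb E[z]-\zeta)$ does not vanish identically on $\Lambda$. Hence every basis contains a polynomial that does not vanish identically on $\Lambda$. That polynomial has at least $|F|$ zeros on $\Lambda$, so its degree exceeds $2^m$. ∎

**Summary of computability results.** Table 1 places our results next to the earlier ones. Some restriction on the updates is unavoidable: for arbitrary polynomial updates, the problem is uncomputable even without probabilistic choice [8].

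| Choice | Scheduler | Strongest polynomial (moment) invariant |
|---|---|---|
| Nondeterministic | Any deterministic | Computable [8] |
| Probabilistic | None | Computable [16] |
| Both | Oblivious | Computable, directly from [8] |
| Both | Adaptive, full or partial observation | Computable (Theorem 4.3) |
| Both | Randomized, full or partial observation | Computable (Theorem 4.5) |

*Table 1. Unguarded affine programs with finite choice, for any given moment order.*

## 6 Related Work

**Strongest Invariants.** Affine invariants and polynomial invariants of bounded degree are computable for affine programs by [12, 15]. The degree restriction was removed in [8]. Theorem 4.3 contains that result for loops as the case without probabilistic choice, and uses it as a subroutine.

Closest in technique is the work of Ait El Manssour, Naraghi, Shirmohammadi and Worrell [2], who compute closures of matrix products along one-counter languages. They use the fact that repeating a suitable factor keeps the original product in the Zariski closure. Our return values express the same fact. Their constraints concern a single word, whereas ours synchronize an unbounded number of branches. Lemmas 3.6 and 3.7 address this difference.

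We give no bound on the running time of Algorithm 1. Even for the underlying closure problem for matrix monoids, [1] reports that no elementary upper bound is known.

**Probabilistic Invariants.** Closed forms for moments are computed in [4, 13], and moment invariant ideals are due to [16]. Optional stopping is used in [19] to derive invariants that bound moments after termination. To our knowledge, the ideal of all moment relations under adaptive scheduling has not been considered before.

**Markov Decision Processes.** Fijalkow, Kiefer and Shirmohammadi [7] decide by linear algebra whether all strategies induce the trace probabilities of a given Markov chain. The spanning argument in Theorem 4.5 is of this familiar kind. The identity in Lemma 3.2 is a matrix form of the performance difference lemma [11].

Affine inequality invariants over state distributions are synthesized from templates in [3]. The works [6, 14] describe the algebraic geometry of state-action frequencies under memoryless randomized policies. Corollary 4.4 instead covers all polynomial equations and all deterministic history-dependent strategies. By contrast, it is undecidable whether a probability can exceed a given threshold, already for oblivious strategies [17].

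## 7 Conclusion

We showed that strongest moment invariants are computable for unguarded affine programs, and for all $\ell$-closed programs, when an adaptive scheduler resolves their nondeterminism. Although such a scheduler can use unbounded memory, polynomial equations among moments cannot distinguish it from schedulers with a step counter and doubly exponential memory. Memory of doubly exponential size is sometimes necessary.

Two questions remain. Our upper and lower bounds differ in their top exponents, which are $O(d^2)$ and $\Omega(d)$. Our proof also does not cover several schedulers that receive different observations and cannot communicate, since their joint effect is no longer additive as in (2).
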